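# A Tail-Free Route from HSIC to Demographic Parity with Continuous Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert–Schmidt independence criterion (HSIC) is a convenient penalty for making a representation fair with respect to a continuous sensitive attribute $S$. The known bound from HSIC to the conditional fairness criteria has an additive spectral tail, so a fast rate for HSIC has not implied a fast rate for fairness. We remove the tail. For every network with analytic activations, bounded weights and bounded inputs, and for every law of the data, the conditional discrepancy at almost every sensitive value is at most $C\sqrt{\mathrm{HSIC}}$, with one constant for all weights. The same holds for ReLU and SELU networks and for decision trees when the conditional feature densities are uniformly analytic in the features. No regularity in $S$ is assumed. It follows that HSIC is comparable to the squared conditional criteria and to the mutual information of a noisy release, and that HSIC-constrained training attains both fairness and accuracy at the rate $n^{-1/2}$. The constant necessarily depends on the law. Analyticity is also needed: for ReLU or SELU networks and $C^\infty$ densities, every learning algorithm is arbitrarily slow.

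## 1. Introduction

A representation $Z=h(X)$ is fair for a sensitive attribute $S$ when its conditional law does not change with the value of $S$. For continuous $S$, the change is measured by generalized demographic parity (GDP; Jiang et al., 2022) or by the expectation of an integral probability metric (EIPM; Kong et al., 2025), usually the maximum mean discrepancy (MMD). Both are estimated by smoothing in $S$, with error of order $n^{-2/5}$ under second-order smoothness.

Ni and Huo (2026) train against HSIC instead, which has a closed-form root-$n$ estimator. They connect it to the conditional criteria through

$$
\mathbb E_S\,\mathrm{MMD}^2(P_{Z\mid S},P_Z)\le \lambda_m^{-1}\,\mathrm{HSIC}(Z,S)+\rho_m^2. \tag{1.1}
$$

Here $\lambda_m$ is the $m$-th eigenvalue of the kernel on $S$, and $\rho_m^2$ is the part of the left side lying beyond the first $m$ eigenfunctions. The tail $\rho_m^2$ is additive, and nothing in (1.1) ties its size to HSIC. The question behind the approach therefore remains open: does the fast rate for HSIC give a fast rate for the fairness of the learned encoder?

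We prove that it does. For the models of Definition 2.1, which include every bounded network with analytic activations under every data law,

$$
\operatorname*{ess\,sup}_{s}\ \mathrm{MMD}(P_{Z\mid S=s},P_Z)\le C\sqrt{\mathrm{HSIC}(Z,S)}\qquad\text{for all weights.} \tag{1.2}
$$

There is no remainder and no loss in the exponent, and the worst sensitive value replaces the average. The attribute may have any dimension, and the data may depend on it in a merely measurable way.

The proof is geometric. The dependence of $Z$ on $S$ is a vector $\Delta_h$ in an infinite-dimensional space, and $\sqrt{\mathrm{HSIC}}$ is a weak norm of that vector. Weak and strong norms are comparable if the *directions* $\Delta_h/\|\Delta_h\|$ form a relatively compact set. Compactness of the weights does not give this, because the direction can degenerate as $\Delta_h\to0$, which is exactly where training leads. We show that it cannot degenerate, with no rank or identifiability condition on the network.

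The constant in (1.2) depends on the law and is not explicit. Our rates accordingly hold for each fixed law and are not minimax statements. Section 6 shows that this cannot be avoided.

### 1.1. Summary of Contributions

**A compactness theorem for dependence directions.** Integrals of a Banach-valued analytic map along a subanalytic family have relatively compact directions (Theorem 3.1).

**Equivalence of the joint and conditional criteria.** Finitely many covariances, and hence HSIC, bound the worst-case parity gap (Theorem 4.1). Squared EIPM is comparable to HSIC, and so are the squared total variation and the mutual information of a noisy release (Corollary 4.2).

**Root-$n$ learning without smoothness in $S$.** An HSIC constraint yields fairness and excess risk of order $n^{-1/2}$ (Theorem 5.2). EIPM itself is estimable, uniformly over encoders, up to a factor $1+o(1)$ and an additive $O(n^{-1/2}\log n)$ (Theorem 5.3).

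**Lower bounds.** Without analyticity no algorithm has any rate (Theorem 6.1). The factor $1+o(1)$ has no rate either, and $n^{-1/2}$ cannot be improved (Proposition 6.2).

## 2. Preliminaries and Existing Criteria

This section defines the criteria we compare and the models on which we compare them.

### 2.1. Setup and fairness criteria

The attribute $S$ takes values in a standard Borel space $\mathcal S$. The encoder class is $\mathcal H=\{h_\vartheta:\vartheta\in\Theta\}$, where each $h_\vartheta:\mathcal X\to[-R,R]^q$ is measurable. On representations we use the Gaussian kernel $k_{\mathcal Z}(z,z')=e^{-|z-z'|^2/2\tau^2}$, with reproducing kernel Hilbert space (RKHS) $\mathcal F_{\mathcal Z}$. On $\mathcal S$ we use any measurable characteristic kernel $k_{\mathcal S}\le1$ with separable RKHS $\mathcal F_{\mathcal S}$. Both kernels are fixed.

For $Z=h(X)$, write $\mu_Z=\mathbb E\,k_{\mathcal Z}(Z,\cdot)$, and write $\mu_{Z\mid S=s}$ for its conditional version. Then $\mathrm{MMD}(P_{Z\mid S=s},P_Z)=\|\mu_{Z\mid S=s}-\mu_Z\|$. We set

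$$
\mathrm{EIPM}(h)=\mathbb E\|\mu_{Z\mid S}-\mu_Z\|,\qquad
C_h=\mathbb E\big[(\mu_{Z\mid S}-\mu_Z)\otimes k_{\mathcal S}(S,\cdot)\big],\qquad
\mathrm{HSIC}(h)=\|C_h\|^2 .
$$

The triangle inequality gives $\sqrt{\mathrm{HSIC}(h)}\le\mathrm{EIPM}(h)$. For a real predictor $g$, the GDP gap is $\Delta_{\mathrm{GDP}}(g)=\mathbb E\,|\mathbb E[g(X)\mid S]-\mathbb Eg(X)|$.

### 2.2. A worst-case criterion

One criterion dominates all those we consider. For $r>0$, let

$$
\mathcal D_r=\{z\in\mathbb C^q:\ |\operatorname{Re}z_i|\le R+r,\ |\operatorname{Im}z_i|\le r\text{ for all }i\},
$$

and let $\mathcal A_r$ be the closure of the real polynomials in the supremum norm on $\mathcal D_r$. By Runge's theorem, every prediction head that is real-analytic near $[-R,R]^q$ belongs to $\mathcal A_r$ for small $r$. Define

$$
\Gamma_r(h)=\operatorname*{ess\,sup}_{s}\ \sup_{\|f\|_{\mathcal A_r}\le1}\big|\mathbb E[f(Z)\mid S=s]-\mathbb Ef(Z)\big| .
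$$

In particular, $\Delta_{\mathrm{GDP}}(f\circ h)\le\|f\|_{\mathcal A_r}\Gamma_r(h)$.

### 2.3. Tame models

A family of functions on a compact set $K\subset\mathbb R^\nu$ is *uniformly analytic* if its members extend holomorphically to one complex neighborhood of $K$, with a common bound.

A set or map is *globally subanalytic* if it can be defined from polynomials and from analytic functions restricted to compact boxes, using finitely many inequalities, Boolean operations and projections. Such maps are closed under composition and need not be continuous.

**Definition 2.1 (Tame model).** The class $\mathcal H$ and the law of $(X,S)$ form a *tame model* if one of the following holds.

- **(A)** $\Theta$ is a compact box, and the maps $\vartheta\mapsto h_\vartheta(x)$, $x\in\mathcal X$, are uniformly analytic on $\Theta$. The law of $(X,S)$ is arbitrary.
- **(B)** $\mathcal X\subset\mathbb R^d$ is a finite union of disjoint closed cubes, and $(\vartheta,x)\mapsto h_\vartheta(x)$ is globally subanalytic on $\Theta\times\mathcal X$. Given $S=s$, the input has a Lebesgue density $p(\cdot\mid s)$, and these densities are uniformly analytic on $\mathcal X$.

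Case (A) covers every fixed architecture built from tanh, sigmoid, softplus, GELU or softmax units, with bounded weights and inputs. Case (B) covers ReLU and SELU networks with bounded weights. It also covers decision trees of bounded size and threshold networks with bounded outputs. Using several cubes allows categorical features.

The density condition in (B) can be enforced for any law on a cube: replace $X$ by a draw from a Gaussian centered at $X$ and conditioned on the cube. Neither case restricts the dependence on $s$ beyond measurability and the common bound.

## 3. Compact Directions: A Substitute for Finite Dimension

Although the dependence vectors of a network can span an infinite-dimensional space, their directions are confined to a compact set. We state this abstractly.

Let $E$ be a real Banach space and $K\subset\mathbb R^\nu$ a compact set. Call $\phi:K\to E$ *analytic* if there are $A,\rho>0$ such that, for all $y_0,y\in K$ with $|y-y_0|_\infty<\rho$,

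$$
\phi(y)=\sum_{\alpha\in\mathbb N^\nu}c_\alpha(y_0)(y-y_0)^\alpha,\qquad \|c_\alpha(y_0)\|\le A\rho^{-|\alpha|}. \tag{3.1}
$$

**Theorem 3.1 (Compactness of directions).** *Let $\phi:K\to E$ be analytic and let $\mathcal X$ be a finite union of cubes. Let $(\vartheta,x)\mapsto y_\vartheta(x)\in K$ be globally subanalytic on $\Theta\times\mathcal X$, and put*

$$
F(\vartheta)=\int_{\mathcal X}\phi(y_\vartheta(x))\,dx .
$$

*Then $\{F(\vartheta)/\|F(\vartheta)\|:F(\vartheta)\ne0\}$ has compact closure in $E$.*

*Proof.* See Appendix A.1. ∎

The map $F$ need not be continuous, and $\Theta$ need not be bounded. The theorem lets us treat the range of $F$ as if it were finite-dimensional.

**Corollary 3.2 (Equivalence of norms).** *In the setting of Theorem 3.1, let $N$ be a continuous norm on $E$.*

1. *There is $C<\infty$ with $\|F(\vartheta)\|\le C\,N(F(\vartheta))$ for all $\vartheta$.*
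2. *If seminorms $N_m$ increase pointwise to $N$, there are $\eta_m\to0$ with $N_m(F(\vartheta))\ge(1-\eta_m)N(F(\vartheta))$ for all $\vartheta$.*

*Proof.* On the compact closure of the directions, $N$ is continuous and positive, so it has a positive minimum. The functions $N_m/N$ are continuous there and increase to $1$, so they converge uniformly by Dini's theorem. Both claims follow by homogeneity. ∎

## 4. HSIC: A Tail-Free Equivalent of the Conditional Criteria

On a tame model, HSIC bounds the worst-case criterion with no remainder.

**Theorem 4.1 (Tail-free control by HSIC).** *For every tame model and every $r>0$, there are $C<\infty$ and finitely many unit vectors $f_j\in\mathcal F_{\mathcal Z}$ and $g_j\in\mathcal F_{\mathcal S}$ such that, for every $h\in\mathcal H$,*

$$
\Gamma_r(h)\ \le\ C\max_{j}\big|\operatorname{Cov}\big(f_j(h(X)),g_j(S)\big)\big|\ \le\ C\sqrt{\mathrm{HSIC}(h)} .
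$$

*Proof.* See Appendix A.2. ∎

Heads that are not analytic are covered once noise is added at release. For $\sigma>0$, let $Z^\sigma=Z+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector. The total variation distance between $P_{Z^\sigma\mid S=s}$ and $P_{Z^\sigma}$ bounds the parity gap at $s$ of every measurable head with values in $[0,1]$.

**Corollary 4.2 (Equivalence of the criteria).** *Fix a tame model and $\sigma>0$. Each of the following lies between two positive constant multiples of $\mathrm{HSIC}(h)$, uniformly over $h\in\mathcal H$:*

$$
\mathrm{EIPM}(h)^2,\qquad \mathbb E_S\,\mathrm{MMD}^2(P_{Z\mid S},P_Z),\qquad \operatorname*{ess\,sup}_s\mathrm{MMD}^2(P_{Z\mid S=s},P_Z),
$$

$$
\operatorname*{ess\,sup}_s\mathrm{TV}^2(P_{Z^\sigma\mid S=s},P_{Z^\sigma}),\qquad I(Z^\sigma;S).
$$

*If the encoders take values in one finite set, the total variation statement also holds with $\sigma=0$.*

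*Moreover, suppose the integral operator of $k_{\mathcal S}$ on $L^2(P_S)$ is injective. Then the tail in (1.1) satisfies*

$$
\rho_m^2(h)\le\eta_m\,\mathbb E_S\,\mathrm{MMD}^2(P_{Z\mid S},P_Z)\qquad\text{for all }h\in\mathcal H,
$$

*where $\eta_m\to0$ does not depend on $h$.*

*Proof.* See Appendix A.3. ∎

**Interpretation.** The tail is a vanishing *fraction* of the quantity being bounded, so for large $m$ it can be moved to the left side of (1.1). Ni and Huo show that the criteria vanish together. Corollary 4.2 shows that they also vanish at the same speed.

## 5. Constrained HSIC Training: A Root-$n$ Rate for Fairness Itself

Theorem 4.1 converts the estimation rate of HSIC into a rate for the conditional criteria.

### 5.1. Fairness of the learned encoder

Given $n$ independent observations, let $\widehat C_h=\hat\mu_{Z,S}-\hat\mu_Z\otimes\hat\mu_S$ be the empirical version of $C_h$. Then $\widehat{\mathrm{HSIC}}_n(h)=\|\widehat C_h\|^2$ is the usual trace statistic. We need its concentration on the square-root scale.

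**Lemma 5.1 (Uniform concentration).** *Let $\mathcal H$ be as in (A) or (B). There is $B$, depending only on $\mathcal H$ and $\tau$, with the following property. For every law, every measurable kernel $k_{\mathcal S}\le1$ with separable RKHS, and every $t>0$, with probability at least $1-e^{-t}$,*

$$
\sup_{h\in\mathcal H}\|\widehat C_h-C_h\|\le\varepsilon_n:=B\sqrt{(1+t)/n}.
$$

*Proof.* See Appendix A.4. ∎

Fix a class of heads and a loss, evaluated on either $Z$ or $Z^\sigma$. Let $\mathcal L$ and $\widehat{\mathcal L}_n$ be the population and empirical risks. Put $\omega_n=\sup_{f,h}|\widehat{\mathcal L}_n(f\circ h)-\mathcal L(f\circ h)|$, which is $O_p(n^{-1/2})$ for any Donsker loss class.

The fairness–accuracy frontier is

$$
\mathcal L^*(\delta)=\inf\{\mathcal L(f\circ h):\mathrm{EIPM}(h)\le\delta\}.
$$

We assume that some encoder meets the constraint, as a constant encoder does. Let $(\hat h,\hat f)$ solve, to within $1/n$,

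$$
\min_{h,f}\ \widehat{\mathcal L}_n(f\circ h)\quad\text{subject to}\quad\widehat{\mathrm{HSIC}}_n(h)\le(\delta+\varepsilon_n)^2. \tag{5.1}
$$

This is the constrained form of the FRHSIC objective of Ni and Huo. Its threshold does not involve the unknown law.

**Theorem 5.2 (Root-$n$ fair learning).** *For every tame model and $r>0$, with probability at least $1-e^{-t}$, for all $\delta\ge0$,*

$$
\mathcal L(\hat f\circ\hat h)\le\mathcal L^*(\delta)+2\omega_n+1/n,\qquad \Gamma_r(\hat h)\le C(\delta+2\varepsilon_n),
$$

*where $C$ is the constant of Theorem 4.1.*

*Proof.* On the event of Lemma 5.1, every $h$ with $\mathrm{EIPM}(h)\le\delta$ is feasible in (5.1), because $\|C_h\|\le\mathrm{EIPM}(h)$. This gives the risk bound. On the same event $\|C_{\hat h}\|\le\delta+2\varepsilon_n$, and Theorem 4.1 applies to $\hat h$. ∎

At $\delta=0$, the learned encoder is as accurate as the best exactly fair one, up to order $n^{-1/2}$. Its parity gap at the worst sensitive value has the same order. By Corollary 4.2, its noisy release has mutual information of order $1/n$ with $S$.

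### 5.2. Recovering the whole frontier

The unknown constant can be replaced by $1+o(1)$ if the resolution in $S$ grows slowly. Let $\mathcal P_1,\mathcal P_2,\dots$ be nested partitions that generate the $\sigma$-algebra of $\mathcal S$, with $|\mathcal P_m|\le m$. Define

$$
\widehat{\mathrm{EIPM}}_m(h)=\sum_{A\in\mathcal P_m}\Big\|\frac1n\sum_{i=1}^n\mathbf 1_A(S_i)\big(k_{\mathcal Z}(Z_i,\cdot)-\hat\mu_Z\big)\Big\| .
$$

**Theorem 5.3 (Relative-error estimation).** *For every tame model there are $\eta_m\to0$ such that, for each $m$, with probability at least $1-e^{-t}$, all $h\in\mathcal H$ satisfy*

$$
(1-\eta_m)\,\mathrm{EIPM}(h)-\sqrt m\,\varepsilon_n\ \le\ \widehat{\mathrm{EIPM}}_m(h)\ \le\ \mathrm{EIPM}(h)+\sqrt m\,\varepsilon_n .
$$

*Proof.* See Appendix A.5. ∎

Take $m=\lceil\log n\rceil$ and $t=2\log n$, and replace the constraint in (5.1) by $\widehat{\mathrm{EIPM}}_m(h)\le\delta+\sqrt m\,\varepsilon_n$. By the Borel–Cantelli lemma, almost surely for all large $n$ and all $\delta\ge0$, the risk bound of Theorem 5.2 holds together with

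$$
\mathrm{EIPM}(\hat h)\le(1+o(1))\big(\delta+4B\,n^{-1/2}\log n\big).
$$

Only the $o(1)$ term depends on the law.

## 6. Lower Bounds: What Cannot Be Improved

When neither the encoder nor the densities are analytic, no algorithm has any rate. Let $\varsigma$ be ReLU or SELU. Let $\mathcal G$ be any class of predictors on $[0,1]$ that contains

$$
x\mapsto\sum_{i=1}^6c_i\,\varsigma(x-t_i)\qquad\text{for all }|c_i|\le1,\ t_i\in[0,1].
$$

Use the squared loss, and put $\mathcal L^*=\inf\{\mathcal L(g):g\in\mathcal G,\ g(X)\perp S\}$. A learner may return any square-integrable predictor $\hat g_n$, inside or outside $\mathcal G$.

**Theorem 6.1 (Arbitrarily slow rates without analyticity).** *For every learner and every positive sequence $a_n\to0$, there is a law such that:*

1. *$X$ and $S$ are uniform on $[0,1]$, and $Y$ is a bounded function of $X$;*
2. *$\sup_s\|p(\cdot\mid s)\|_{C^k}<\infty$ for every $k$;*
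3. *for infinitely many $n$, with probability at least $1/4$, either $\Delta_{\mathrm{GDP}}(\hat g_n)>a_n$ or $\mathcal L(\hat g_n)>\mathcal L^*+a_n$.*

*Proof.* See Appendix A.6. ∎

For the six-unit class itself, Theorem 5.2 restores the rate $n^{-1/2}$ in two ways. One can assume uniformly analytic densities, or one can replace $\varsigma$ by softplus and assume nothing.

The remaining features of Section 5 are also necessary.

**Proposition 6.2 (Limits within tame models).**

1. *Let $h(x)=x$ on $[0,1]$. For every estimator $T_n$ and every positive sequence $a_n\to0$, there is a law, tame in both senses, under which $|T_n-\mathrm{EIPM}(h)|>a_n$ with probability at least $1/4$ for infinitely many $n$. The constant of Theorem 4.1 is unbounded over these laws.*
2. *Let $h_\vartheta(x)=x_1-\vartheta x_2$, $\vartheta\in[0,1]$. There is $c>0$ with the following property. For every rule $\hat\vartheta_n$, there is a law with bounded inputs that admits an exactly fair encoder, and under which $\Delta_{\mathrm{GDP}}(h_{\hat\vartheta_n})\ge c/\sqrt n$ with probability at least $1/4$ for infinitely many $n$.*

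*Proof.* See Appendix A.7. ∎

On the same models, then, measuring unfairness can be arbitrarily slow, while removing it proceeds at the rate $n^{-1/2}$.

## 7. Related Work

**HSIC and fairness criteria.** Pérez-Suay et al. (2017) used HSIC (Gretton et al., 2005) as a fairness penalty. The closest result to ours is (1.1), due to Ni and Huo (2026). Shkabrii et al. (2026) prove a tail-free bound for categorical attributes, with a constant that diverges as the smallest group probability tends to zero. Petrulionyte et al. (2026) stress that a dependence penalty need not be the parity criterion of interest. Gitiaux and Rangwala (2021) use noise to obtain finite-sample certificates for all downstream heads with a binary attribute.

**Rates for conditional criteria.** Worst-case rates for estimating and testing $L^1$ norms over smoothness classes are nonparametric (Lepski et al., 1999; Kania et al., 2025). Our results are consistent with them because the law is fixed as $n$ grows, as in universal learning (Bousquet et al., 2021). For conditional moment restrictions, Domínguez and Lobato (2004) obtain root-$n$ estimators from unconditional moments under identification and rank conditions. Networks typically satisfy neither. Our slow-rate arguments follow the pattern of Devroye (1982) and Antos and Kontoyiannis (2001).

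**Finiteness in analytic families.** Sontag (2002) and Belkin and Sinha (2010) show that finitely many measurements identify members of analytic or polynomial families. The Łojasiewicz inequality adds a power-law comparison between analytic criteria, with an unspecified exponent. That would not give a root-$n$ rate.

When $F$ is itself analytic, Theorem 3.1 is close to Watanabe's (2009) standard form, obtained by resolution of singularities, and to the Bautin-ideal estimates of Françoise and Yomdin (1997). The use of valency to dominate Taylor coefficients is developed by Roytwarf and Yomdin (1997), and we borrow that idea. To our knowledge, the Banach-valued statement for subanalytic integrals and its consequences for dependence measures are new.

## 8. Discussion

**The source of the fast rate.** The joint criterion is fast because a tame encoder class cannot hide its dependence in ever finer oscillations in $S$. This is a property of the encoders and features, and Theorem 5.3 shows that a coarse conditional estimator benefits from it too.

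**Extensions.** Applying the results to the law conditional on each label gives equalized odds, provided these conditional models are tame. In case (B), Theorem 4.1 applies to the composition of the encoder with any bounded globally subanalytic family of heads. It then bounds the parity gap of each prediction by the square root of that prediction's own HSIC.

**Open questions.** It would be useful to bound $C$ in terms of the architecture under natural assumptions on the law. We also assume a global solution of (5.1), and we do not know whether gradient methods attain the same rate.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

We use three published results.

- **Integration.** Let $g(u,x)$ be bounded and globally subanalytic. Then $u\mapsto\int_{\mathcal X}g(u,x)\,dx$ is a finite sum of finite products of globally subanalytic functions and logarithms of positive such functions (Comte et al., 2000; Cluckers and Miller, 2011). It is therefore definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries and Miller, 1994).
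- **Uniform finiteness.** In a family of sets definable in an o-minimal structure, the finite members have bounded cardinality (van den Dries, 1998, Ch. 3).
- **Cartwright's theorem.** If $f(t)=\sum_nc_nt^n$ is holomorphic in the unit disc and takes each value at most $N$ times, then $\max_{|t|\le1/2}|f(t)|\le A_N\max_{n\le N}|c_n|$, where $A_N$ depends only on $N$ (Cartwright, 1935; Hayman, 1994, Ch. 2).

**Step 1: Lifting to a Hilbert space.** Cover $K$ by closed cubes $Q_0,\dots,Q_{L-1}$ with centers $y_l\in K$ and half-side $\rho/32$. Let $H$ be the real Hilbert space with orthonormal basis $e_{l,\alpha}$, for $0\le l<L$ and $\alpha\in\mathbb N^\nu$. Define

$$
Te_{l,\alpha}=(\rho/2)^{|\alpha|}c_\alpha(y_l),\qquad
\xi_l(y)=\sum_\alpha\Big(\frac{2(y-y_l)}{\rho}\Big)^{\alpha}e_{l,\alpha}.
$$

By (3.1), $\sum_{l,\alpha}\|Te_{l,\alpha}\|^2<\infty$, so $T:H\to E$ is bounded. Also $T\xi_l=\phi$ on $Q_l\cap K$.

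Let $l(y)$ be the least $l$ with $y\in Q_l$, and let $\Pi$ be the orthogonal projection onto $H_0=(\ker T)^\perp$. Put

$$
\widetilde F(\vartheta)=\Pi\int_{\mathcal X}\xi_{l(y_\vartheta(x))}(y_\vartheta(x))\,dx .
$$

Then $F=T\widetilde F$, and $T$ is injective on $H_0$. The map $u\mapsto Tu/\|Tu\|$ is continuous on the unit sphere of $H_0$. It therefore suffices to show that the directions of $\widetilde F$ are relatively compact.

**Step 2: A triangular basis.** Order the indices $(l,\alpha)$ so that $|\alpha|$ is nondecreasing, and apply Gram–Schmidt to the vectors $\Pi e_{l,\alpha}$. Call the resulting vectors $b_\gamma$, with $\gamma=(l',\beta)$. Set $b_\gamma=0$ whenever the new vector lies in the span of the earlier ones.

The nonzero $b_\gamma$ form an orthonormal basis of $H_0$. Since $\Pi e_{l,\alpha}$ lies in the span of those $b_{l',\beta}$ with $|\beta|\le|\alpha|$,

$$
\langle e_{l,\alpha},b_{l',\beta}\rangle=\langle\Pi e_{l,\alpha},b_{l',\beta}\rangle=0\qquad\text{if }|\alpha|<|\beta| .
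$$

Extend the inner product bilinearly. For complex $y$ with $|y-y_l|_\infty<\rho/16$, we obtain

$$
|\langle\xi_l(y),b_{l',\beta}\rangle|\le\sum_{|\alpha|\ge|\beta|}8^{-|\alpha|}\le C_1 6^{-|\beta|}.
$$

**Step 3: A definable generating function.** Regard $\gamma=(l',\beta)$ as a multi-index in $\mathbb N^{1+\nu}$, and define

$$
\Psi_l(y,w)=\sum_\gamma\langle\xi_l(y),b_\gamma\rangle\,w^\gamma,\qquad w\in\mathbb C^{1+\nu}.
$$

By Step 2, $\Psi_l$ is holomorphic for $|y-y_l|_\infty<\rho/16$ and $|w|_\infty<6$. Its real and imaginary parts are thus globally subanalytic on the compact set $Q_l\times\{|w|_\infty\le4\}$.

Write $a_\gamma(\vartheta)=\langle\widetilde F(\vartheta),b_\gamma\rangle$, so that $\sum_\gamma a_\gamma(\vartheta)^2=\|\widetilde F(\vartheta)\|^2$. The function

$$
G_\vartheta(w)=\sum_\gamma a_\gamma(\vartheta)w^\gamma=\int_{\mathcal X}\Psi_{l(y_\vartheta(x))}(y_\vartheta(x),w)\,dx
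$$

is holomorphic in $|w|_\infty<6$. By the integration theorem, it is jointly definable in $\vartheta$ and $w$ for $|w|_\infty\le4$.

**Step 4: Bounded valency.** Consider the sets

$$
\{t\in\mathbb C:\ |t|\le4,\ G_\vartheta(t\zeta)=c\},
$$

indexed by $\vartheta\in\Theta$, $c\in\mathbb C$, and $\zeta$ with all $|\zeta_i|=1$. They form a definable family. If $t\mapsto G_\vartheta(t\zeta)$ is not constant, the set is finite, because this function is holomorphic in a larger disc.

By uniform finiteness, these finite sets have at most $N$ points, with $N$ independent of $(\vartheta,c,\zeta)$. The bound also holds with multiplicities in $|t|<4$, since a multiple root splits into simple ones under a small generic change of $c$.

**Step 5: Domination of the coefficients.** Cartwright's theorem, rescaled to $|t|<4$, gives

$$
\max_{|t|\le2}|G_\vartheta(t\zeta)|\le A_N4^N\max_{n\le N}\sum_{|\gamma|=n}|a_\gamma(\vartheta)|\le C_2\|\widetilde F(\vartheta)\| .
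$$

The same bound holds trivially if the function of $t$ is constant. As $\zeta$ is arbitrary, Cauchy's inequality on the torus of radius $2$ yields

$$
|a_\gamma(\vartheta)|\le C_2\,2^{-|\gamma|}\,\|\widetilde F(\vartheta)\|\qquad\text{for all }\gamma\text{ and }\vartheta.
$$

The directions of $\widetilde F$ therefore lie in $\{u\in H_0:|\langle u,b_\gamma\rangle|\le C_22^{-|\gamma|}\text{ for all }\gamma\}$. This set is compact, because $\sum_\gamma4^{-|\gamma|}<\infty$. ∎

### A.2. Proof of Theorem 4.1

Let $E$ be the Banach space of bounded linear maps from $\mathcal A_r$ to the mean-zero functions in $L^\infty(P_S)$. Define $\Delta_h\in E$ by

$$
\Delta_hf=\mathbb E[f(h(X))\mid S]-\mathbb Ef(h(X)).
$$

Since $\mathcal A_r$ is separable, $\|\Delta_h\|=\Gamma_r(h)$.

**Step 1: Theorem 3.1 applies to $F(\vartheta)=\Delta_{h_\vartheta}$.**

In case (A), Cauchy's estimates give $\rho>0$ such that $h_\vartheta(x)$ lies in the interior of $\mathcal D_r$ for every $x$ and every complex $\vartheta$ within distance $\rho$ of $\Theta$. For $f\in\mathcal A_r$, the map $\vartheta\mapsto f(h_\vartheta(x))$ is holomorphic there and bounded by $\|f\|$.

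Its Taylor coefficients $d_\alpha(f,x)$ at a point of $\Theta$ are real, linear in $f$, measurable in $x$, and at most $\|f\|\rho^{-|\alpha|}$ in absolute value. Hence $\phi=F$ satisfies (3.1) with

$$
c_\alpha f=\mathbb E[d_\alpha(f,X)\mid S]-\mathbb E\,d_\alpha(f,X).
$$

Apply Theorem 3.1 with $K=\Theta$, the constant maps $y_\vartheta\equiv\vartheta$, and $[0,1]$ as the domain of integration.

In case (B), put $p(x)=\mathbb E\,p(x\mid S)$ and $K=\mathcal X\times[-R,R]^q$. Define

$$
\phi(x,z)f=f(z)\,\big(p(x\mid\cdot)-p(x)\big).
$$

Cauchy's estimates, applied to each factor, give (3.1). Moreover $F(\vartheta)=\int\phi(x,h_\vartheta(x))\,dx$, so Theorem 3.1 applies with $y_\vartheta(x)=(x,h_\vartheta(x))$.

In both cases, let $\mathcal K$ be the compact closure of the directions.

**Step 2: Covariances separate points of $E$.** The functions

$$
f_\alpha(z)=\frac{z^\alpha}{\tau^{|\alpha|}\sqrt{\alpha!}}\,\exp\Big(-\frac{\sum_iz_i^2}{2\tau^2}\Big),\qquad\alpha\in\mathbb N^q,
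$$

form an orthonormal basis of $\mathcal F_{\mathcal Z}$ (Steinwart et al., 2006). They satisfy $\sum_\alpha\|f_\alpha\|_{\mathcal A_r}<\infty$. Their span is dense in $\mathcal A_r$, because the Gaussian factor is invertible in that algebra.

Suppose $u\in E$ and $\mathbb E[(uf_\alpha)(S)\,g(S)]=0$ for all $\alpha$ and all $g\in\mathcal F_{\mathcal S}$. Then the signed measure $(uf_\alpha)\,dP_S$ has total mass zero and mean embedding zero. It vanishes, since $k_{\mathcal S}$ is characteristic. By density, $u=0$.

**Step 3: A finite subcover.** By Step 2, the open sets $\{u:\mathbb E[(uf_\alpha)(S)g(S)]\ne0\}$, with $\|g\|_{\mathcal F_{\mathcal S}}=1$, cover $\mathcal K$. Choose a finite subcover, given by pairs $(f_j,g_j)$. The continuous function $\max_j|\mathbb E[(uf_j)(S)g_j(S)]|$ then has a positive minimum $1/C$ on $\mathcal K$.

Finally,

$$
\mathbb E[(\Delta_hf_j)(S)\,g_j(S)]=\operatorname{Cov}(f_j(Z),g_j(S))=\langle C_h,f_j\otimes g_j\rangle .
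$$

Homogeneity gives the first inequality of the theorem, and Cauchy–Schwarz gives the second. ∎

### A.3. Proof of Corollary 4.2

Take $r=1$, and let $C$ and $c$ denote positive constants that do not depend on $h$.

**The MMD criteria.** Define

$$
\iota u=\sum_\alpha(uf_\alpha)\,f_\alpha\in L^\infty(P_S;\mathcal F_{\mathcal Z}).
$$

By Step 2 of Appendix A.2, the map $\iota$ is bounded and injective. It satisfies $\iota\Delta_h=\mu_{Z\mid S}-\mu_Z$. Therefore

$$
\mathrm{HSIC}\le\mathrm{EIPM}^2\le\mathbb E_S\,\mathrm{MMD}^2\le\operatorname*{ess\,sup}_s\mathrm{MMD}^2\le C\,\Gamma_1^2\le C'\,\mathrm{HSIC}.
$$

**The noisy release.** Let $v_t(z)$ be the $N(z,\sigma^2I)$ density at $t$, viewed as an element of $\mathcal A_1$. Let $\bar p$ be the density of $Z^\sigma$. Since $Z$ is bounded,

$$
\|v_t\|_{\mathcal A_1}\le Ce^{-|t|^2/2\sigma^2+C|t|},\qquad \bar p(t)\ge c\,e^{-|t|^2/2\sigma^2-C|t|}.
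$$

For almost every $s$, the conditional density of $Z^\sigma$ differs from $\bar p(t)$ by at most $\Gamma_1(h)\|v_t\|$, for all $t$. Hence

$$
\chi^2(P_{Z^\sigma\mid S=s}\,\|\,P_{Z^\sigma})\le\Gamma_1(h)^2\int\frac{\|v_t\|^2}{\bar p(t)}\,dt\le C\,\mathrm{HSIC}(h).
$$

The $\chi^2$ divergence dominates both the Kullback–Leibler divergence and the squared total variation. This proves the two upper bounds.

For the lower bounds, consider the continuous seminorm $N(u)=\int\|uv_t\|_{L^1(P_S)}\,dt$. If $N(u)=0$, then $uv_t=0$ for every $t$, by continuity. Differentiating at $t=0$ shows that $u$ vanishes on all polynomial multiples of $v_0$, which are dense. So $N$ is a norm.

Corollary 3.2 now gives $N(\Delta_h)\ge c\,\Gamma_1(h)\ge c'\sqrt{\mathrm{HSIC}(h)}$. Since $N(\Delta_h)=2\,\mathbb E_S\,\mathrm{TV}(P_{Z^\sigma\mid S},P_{Z^\sigma})$, the total variation bound follows. Pinsker's inequality, $I(Z^\sigma;S)\ge N(\Delta_h)^2/2$, gives the other.

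**Finite-valued encoders.** On a fixed finite set, every function bounded by $1$ is interpolated by a polynomial of bounded $\mathcal A_1$ norm. So $\mathrm{TV}\le C\,\Gamma_1$ for almost every $s$. Conversely, $\mathrm{MMD}\le2\,\mathrm{TV}$.

**The tail.** Let $P_m$ project onto the first $m$ eigenfunctions, so that $\rho_m(h)=\|(I-P_m)\iota\Delta_h\|_{L^2}$. Injectivity of the integral operator implies that $I-P_m\to0$ strongly on $L^2(P_S;\mathcal F_{\mathcal Z})$. These operators are contractions, so the convergence is uniform on the compact set $\iota\mathcal K$. That set is bounded away from zero, and the claim follows by homogeneity. ∎

### A.4. Proof of Lemma 5.1

Under every probability measure $Q$ on $\mathcal X$, the class $\mathcal H$ has $L^2(Q)$ covering numbers at most $(A/\epsilon)^v$ for $0<\epsilon\le1$, with $A$ and $v$ independent of $Q$. In case (A), this holds because $h_\vartheta(x)$ is Lipschitz in $\vartheta$, uniformly in $x$. In case (B), each coordinate is a bounded definable family, hence a VC-subgraph class (van den Dries, 1998, Ch. 5). Theorem 2.6.7 of van der Vaart and Wellner (1996) then applies.

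Put $\Xi_h(x,s)=k_{\mathcal Z}(h(x),\cdot)\otimes k_{\mathcal S}(s,\cdot)$. Then

$$
\|\Xi_h\|\le1,\qquad\|\Xi_h(x,s)-\Xi_{h'}(x,s)\|\le|h(x)-h'(x)|/\tau .
$$

Let $\epsilon_i$ be independent random signs. Given the sample, the real process $h\mapsto n^{-1/2}\|\sum_i\epsilon_i\Xi_h(X_i,S_i)\|$ has sub-Gaussian increments in the empirical $L^2$ metric. This follows from the Hoeffding inequality in Hilbert space (Pinelis, 1994).

Symmetrization and Dudley's entropy bound give $\mathbb E\sup_h\|\hat\mu_{Z,S}-\mu_{Z,S}\|\le B_0/\sqrt n$. The same argument applies to $\hat\mu_Z$ and $\hat\mu_S$. All embeddings have norm at most one, so

$$
\|\widehat C_h-C_h\|\le\|\hat\mu_{Z,S}-\mu_{Z,S}\|+\|\hat\mu_Z-\mu_Z\|+\|\hat\mu_S-\mu_S\| .
$$

Changing one observation changes the supremum of the right side by at most $6/n$. McDiarmid's inequality completes the proof. ∎

### A.5. Proof of Theorem 5.3

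On $E$, define

$$
N(u)=\mathbb E\|\iota u(S)\|,\qquad N_m(u)=\mathbb E\big\|\mathbb E[\iota u(S)\mid\mathcal P_m]\big\| .
$$

Then $N$ is a continuous norm and $N(\Delta_h)=\mathrm{EIPM}(h)$. By Jensen's inequality and martingale convergence, $N_m$ increases to $N$. Corollary 3.2 gives

$$
(1-\eta_m)\,\mathrm{EIPM}(h)\le N_m(\Delta_h)\le\mathrm{EIPM}(h).
$$

Now apply Lemma 5.1 with the kernel $\sum_{A\in\mathcal P_m}\mathbf 1_A(s)\mathbf 1_A(s')$. For this kernel, $C_h$ has one block $\mathbb E[\mathbf 1_A(S)(k_{\mathcal Z}(Z,\cdot)-\mu_Z)]$ for each cell $A$. The norms of these blocks sum to $N_m(\Delta_h)$, and the norms of the empirical blocks sum to $\widehat{\mathrm{EIPM}}_m(h)$. By Cauchy–Schwarz, the two sums differ by at most $\sqrt m\,\|\widehat C_h-C_h\|$. ∎

### A.6. Proof of Theorem 6.1

**Step 1: Localized predictors.** Choose disjoint intervals $I_j\subset(0,1)$ with lengths tending to zero, and six distinct interior knots $t_i$ in each.

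To the left of these knots, every $\varsigma(x-t_i)$ lies in $\operatorname{span}\{1,e^x\}$. To their right, it lies in $\operatorname{span}\{1,x\}$. Five linear conditions on $(c_i)$ therefore make $\Lambda_j=\sum_ic_i\varsigma(x-t_i)$ vanish on both sides and have integral zero. Take a solution with $\max_i|c_i|=1$. Then $\Lambda_j\in\mathcal G$, and $\Lambda_j\ne0$ because it has a kink. These functions are uniformly Lipschitz, so $\|\Lambda_j\|_\infty\to0$.

Let $\psi_j$ be a mollification of $\Lambda_j$ supported in $I_j$, chosen so that

$$
\|\psi_j-\Lambda_j\|_2^2\le V_j/4,\qquad V_j:=\|\psi_j\|_2^2>0 .
$$

Each $\psi_j$ has integral zero. Passing to a subsequence, assume $\sum_{i>j}V_i\le V_j/4$ for all $j$. Choose decreasing $\epsilon_j\in(0,1]$ with $\epsilon_j\|\psi_j\|_{C^j}\le2^{-j}$.

Set $Y=\sum_i\psi_i(X)$. For integers $0<k_1<k_2<\cdots$ to be chosen, let $P_j$ give $(X,S)$ the density

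$$
1+\sum_{i\le j}\epsilon_i\psi_i(x)\cos(2\pi k_is).
$$

Let $P_\infty$ be the limit in total variation. All these laws have properties 1 and 2, and they give $(X,Y)$ the same law.

**Step 2: Accuracy under $P_{j-1}$ forces unfairness under $P_\infty$.** Under $P_{j-1}$, the conditional density equals $1$ on $I_j$ for every $s$. Hence $\Lambda_j(X)\perp S$, and

$$
\mathcal L^*\le\mathcal L(\Lambda_j)=\sum_{i\ne j}V_i+\|\psi_j-\Lambda_j\|_2^2\le\sum_{i\le j}V_i-V_j/2 .
$$

Put $\tau_j=\epsilon_jV_j/(16j)$, and suppose $\mathcal L(g)\le\mathcal L^*+\tau_j$ under $P_{j-1}$. With $u_i=\int g\psi_i$, Bessel's inequality gives

$$
\mathcal L(g)\ge\sum_{i\le j}\frac{(V_i-u_i)^2}{V_i}\ge\sum_{i\le j}V_i-2\sum_{i\le j}|u_i| .
$$

Since $\tau_j\le V_j/4$, some $i\le j$ has $|u_i|\ge V_j/(8j)$.

Under $P_\infty$ we have $\mathbb E[g(X)\mid S=s]-\mathbb Eg(X)=\sum_l\epsilon_lu_l\cos(2\pi k_ls)$. Integrating against $\cos(2\pi k_is)$ gives

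$$
\Delta_{\mathrm{GDP}}(g)\ge\epsilon_i|u_i|/2\ge\tau_j .
$$

**Step 3: Diagonalization.** Call a run *successful* if neither inequality in property 3 holds. Suppose the theorem is false. Then under each law above, success has probability greater than $3/4$ for all large $n$.

Given $k_1,\dots,k_{j-1}$, choose $n_j>n_{j-1}$ such that $a_{n_j}<\tau_j$ and $P_{j-1}^{n_j}(A_j)>3/4$. Here $A_j$ is the set of samples of size $n_j$ on which the learner succeeds for $P_{j-1}$.

For any fixed $n$ and event $A$, we have $P_j^n(A)\to P_{j-1}^n(A)$ as $k_j\to\infty$. To see this, expand the product density. Every term except the one giving $P_{j-1}^n(A)$ is a fixed integrable function times a nonempty product of factors $\cos(2\pi k_js_l)$ in distinct variables. Its integral tends to zero by the Riemann–Lebesgue lemma.

We can therefore choose $k_j>k_{j-1}$ such that

$$
|P_j^{n_i}(A_i)-P_{j-1}^{n_i}(A_i)|\le2^{-j-2}\qquad\text{for all }i\le j .
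$$

Summing these errors gives $P_\infty^{n_j}(A_j)\ge1/2$ for every $j$. By Step 2, the learner is unsuccessful for $P_\infty$ on $A_j$. This is a contradiction. ∎

### A.7. Proof of Proposition 6.2

**Part 1.** Let $J_i=(2^{-i},2^{1-i}]$, and let $k_i$ be a positive multiple of $2^i$. Let $P_j$, for $0\le j\le\infty$, have density

$$
1+(2x-1)\,m_j(s),\qquad m_j(s)=\sum_{i\le j}\mathbf 1_{J_i}(s)\cos(2\pi k_is).
$$

These laws are tame in both senses. With $c_0=\|\int_0^1(2x-1)k_{\mathcal Z}(x,\cdot)\,dx\|>0$, we have

$$
\mathrm{EIPM}(h)=c_0\|m_j\|_1=\frac{2c_0}{\pi}(1-2^{-j}).
$$

Put $\tau_j=2^{1-j}c_0/\pi$. The values of EIPM under $P_{j-1}$ and $P_\infty$ differ by $2\tau_j$, so no estimate is within $a_n<\tau_j$ of both. Step 3 of Appendix A.6 now applies, with success meaning $|T_n-\mathrm{EIPM}(h)|\le a_n$ and with $k_j$ restricted to multiples of $2^j$.

Under $P_1$, EIPM does not depend on $k_1$, while

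$$
\mathrm{HSIC}(h)=c_0^2\iint k_{\mathcal S}(s,s')\,m_1(s)\,m_1(s')\,ds\,ds'\to0\qquad\text{as }k_1\to\infty .
$$

Hence the constant of Theorem 4.1 is unbounded.

**Part 2.** Let $S$ be uniform on $[0,1]$, and let $U$ be independent of $S$ with density $\cos^2(\pi u/2)$ on $[-1,1]$. For $\theta\in[0,1]$, let $P_\theta$ be the law under which $X=(\theta S+U,\,S)$. Then $h_\theta(X)=U$ is independent of $S$, and $\Delta_{\mathrm{GDP}}(h_\vartheta)=|\vartheta-\theta|/4$.

The square root of the density of $U$ is Lipschitz with compact support. So the squared Hellinger distance between $P_\theta$ and $P_{\theta'}$ is at most $C(\theta-\theta')^2$. Fix $c$ so small that $\mathrm{TV}(P_\theta^n,P_{\theta'}^n)\le1/4$ whenever $\theta'=\theta+8c/\sqrt n$.

Let $\beta_n(\theta)=P_\theta^n(|\hat\vartheta_n-\theta|\ge4c/\sqrt n)$. No estimate is strictly within $4c/\sqrt n$ of both $\theta$ and $\theta'$, so $\beta_n(\theta)+\beta_n(\theta')\ge3/4$. Integrating over $\theta$ gives $\liminf_n\int_0^1\beta_n\ge3/8$. By the reverse Fatou lemma, $\limsup_n\beta_n(\theta)\ge3/8$ for some $\theta$. ∎
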